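# The Best Mask in Approximate Unlearning: A Minimum-Cut Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Many unlearning methods threshold a saliency map, mask the selected weights, and fine-tune. Existing analyses treat particular masks and do not say how these compare with the best one. We make this comparison for minimum-norm linear regression, with no structural assumption on the features. The mean squared distance to the retrained model equals a cut in an explicit network on the features, up to a factor 5/4, for all masks at once. Consequently, one saliency map, obtained by total-variation denoising of leverage scores, is within 5/4 of the best mask of no larger size at every nonnegative threshold. No score built from featurewise statistics, such as diagonal Fisher information, has any finite guarantee. If the fine-tuning batch is also available, the optimal guarantee is exactly 2. Approximating the best mask within some constant greater than 1 is NP-hard. Finally, if the unmasked weights are frozen during fine-tuning, it is NP-hard even to distinguish datasets with an almost perfect mask from datasets on which no mask noticeably improves on naive fine-tuning.

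## 1 Introduction

Machine unlearning asks for a model that behaves as if part of its training set had never been used (Cao & Yang, 2015). Ding et al. (2025) showed that, in overparameterized linear regression, fine-tuning on the remaining data does not move the pretrained model at all. They also showed that zeroing suitable weights beforehand gives exact unlearning when the remaining and forgetting data use distinct features. For overlapping features they compared two masks, which keep or discard the shared weights. This led them to compute saliency from the remaining data, whereas SalUn (Fan et al., 2024) computes it from the forgetting data.

A model with $d$ weights has $2^d$ masks, however, and the thresholds of a saliency map reach at most $d+1$ of them. We therefore ask:

$$\textit{How close to the best of all masks can a saliency map get?}$$

Table 1 gives the answer for masks chosen from the feature vectors, with the error averaged over an isotropic true parameter.

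**Table 1.** Worst-case ratio between the error of the selected mask and that of the best binary mask.

| Weights fine-tuned | Information used | Ratio |
|---|---|---|
| All | Featurewise statistics | Unbounded |
| All | Featurewise statistics and the fine-tuning batch | 2, which is optimal |
| All | The whole data matrix | 5/4 in polynomial time; $1+\delta$ is NP-hard |
| Masked weights only | The whole data matrix | Every polynomial factor is NP-hard |

Our contributions are the following.

- **The Error of a Mask Is Nearly a Cut.** We compute the error of every mask on every dataset. It contains a pairwise term, which featurewise scores cannot see. The coefficients of this term have both signs, but deleting the negative ones changes the error by a factor of at most 5/4 (Section 3).
- **A Near-Optimal Saliency Map.** We construct a single score whose level sets are near-optimal among all masks. We also determine how much can be guaranteed with less information (Section 4).
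- **The Price of Freezing.** The theory of Ding et al. fine-tunes every weight, while their algorithm freezes the non-salient ones. We prove that this choice separates a problem with a 5/4-approximation from one with no polynomial-factor approximation, unless P = NP (Section 5).

### 1.1 Related Work

**Masking Methods.** Liu et al. (2023) mask weights according to diagonal Fisher information and then fine-tune. Foster et al. (2024) use Fisher information to dampen weights. Torkzadehmahani et al. (2024) and Kumaran et al. (2026) reset selected weights and fine-tune them with the other weights frozen.

**Machine Unlearning Theory.** The closest results are the masking theorem of Ding et al. (2025), for block-structured data, and an upper bound of Liu et al. (2023), which approximates the Fisher matrix by its diagonal. Bai et al. (2026) justify saliency thresholding through the conflict between forgetting and retaining gradients. Luong & Chen (2026) analyze uniform shrinkage followed by fine-tuning, which is a constant real-valued mask. Outside masking, Block et al. (2025) recover the retrained linear model by a projection, and Xie et al. (2026) give minimax rates when only a subsample of the remaining data is available. To our knowledge, no earlier result gives an approximation guarantee or a hardness bound relative to the best unlearning mask.

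**Graph Cuts.** Our optimization tools come from image analysis. Binary energies with attractive pairwise terms are minimized by cuts (Kolmogorov & Zabih, 2004), and truncating the repulsive terms is a known heuristic (Rother et al., 2005). Level sets of a total-variation denoiser are minimum cuts (Hochbaum, 2001; Chambolle, 2005). What is new here is that the unlearning error is such an energy, and that truncation costs only a universal constant for it.

**Notations.** Projections are orthogonal. For a matrix, $\|\cdot\|$ is the Frobenius norm, and for a vector it is the Euclidean norm. The standard basis vectors are $e_i$.

## 2 Masked Unlearning in Linear Models

We use the model of Ding et al. The columns of $X\in\mathbb R^{d\times n}$ are linearly independent samples, with labels $y=X^\top w_*$. They are divided into forgetting data $X_f$ and remaining data $X_r$. Fine-tuning uses a batch $X_t$ of columns of $X_r$, and we write $X_u$ for the unused remaining data. The sample counts are $n_f,n_r,n_t,n_u$. Appending all-zero features changes none of the errors below, so every example can be padded to satisfy $n\ll d$.

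Let $P_t,P_r,P$ project onto the spans of $X_t,X_r,X$. Put

$$U=P_r-P_t,\qquad V=P-P_r,\qquad N=I-P,\qquad Q=I-P_t .$$

The projections $P_t,U,V,N$ are mutually orthogonal and sum to $I$. The diagonal entries $h_i^t,h_i^r,h_i$ of $P_t,P_r,P$ are the *leverage scores* of feature $i$.

**Unlearning Procedure.** The pretrained model is $w_o=Pw_*$. The golden model, retrained on $X_r$, is $w_g=P_rw_*$. A mask is a vector $m\in\mathbb R^d$, and $M=\operatorname{diag}(m)$. We identify a binary mask with the set $S=\{i:m_i=0\}$ of weights that it zeroes. Fine-tuning from $Mw_o$ returns the nearest interpolator of the batch:

$$w_m=QMw_o+P_tw_* .$$

**Error.** Masks may depend on $X$ but not on $w_*$, and we assume $\mathbb E[w_*w_*^\top]=I$. The error of a mask is

$$E(m)=\mathbb E\|w_m-w_g\|^2=\|QMP-U\|^2 .\tag{1}$$

This is also the mean squared disagreement with the golden model on an independent isotropic test input. Naive fine-tuning has $E(\mathbf 1)=n_f$, and a full reset has $E(0)=n_u$. We write $\mathrm{OPT}$ for the minimum of $E$ over binary masks. If $n_u=0$, the full reset is retraining, and the meaningful comparison is with masks of bounded size. Theorem 4.1 covers both comparisons.

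## 3 The Error of a Mask Is Nearly a Cut

### 3.1 Exact Error

Define

$$\ell(m)=\sum_i\big[V_{ii}\,m_i^2+U_{ii}(1-m_i)^2\big],\qquad c_{ij}=P_{ij}(P_t)_{ij}.$$

**Theorem 3.1.** *For every dataset and every $m\in\mathbb R^d$,*

$$E(m)=\ell(m)+\|NMP_t\|^2=\ell(m)+\sum_{i<j}c_{ij}(m_i-m_j)^2 .$$

The error has three sources. **1)** Keeping weight $i$ costs $V_{ii}=h_i-h_i^r$, the leverage due to the forgetting data. **2)** Zeroing it costs $U_{ii}=h_i^r-h_i^t$, the leverage due to remaining data that fine-tuning will not see. **3)** Treating two weights differently can push the model out of the span of the training data, where fine-tuning cannot repair it.

The third cost arises because masking and training do not commute. If the masked model $MPw_*$ were replaced by $PMw_*$, the error would be exactly $\ell(m)$. The proof of the masking theorem of Ding et al. makes this replacement. It is valid for distinct features but not in general for overlapping ones, and we do not use that theorem.

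The exact formula also decides when a shared weight should be kept.

**Corollary 3.2.** *Let $F$ be a set of features on which $X_r$ vanishes, and let $i\notin F$. Then*

$$E(F\cup\{i\})-E(F)=2h_i^r-h_i(1+h_i^t).$$

With a single overlapping feature $i$, the masks $F$ and $F\cup\{i\}$ are Options A and B of Ding et al. Either can be closer to the golden model. For $X_t=X_r=(1,1,0)^\top$ and $X_f=(0,2,1)^\top$, keeping the shared weight has error $2/3$ and discarding it has error $5/12$.

### 3.2 The Feature Network

Since $c_{ij}$ can be negative, $E$ is not a cut function. We compare it with a network whose nodes are the features and two terminals, *keep* and *mask*. Feature $i$ is joined to *keep* with capacity $U_{ii}$, to *mask* with capacity $V_{ii}$, and to feature $j$ with capacity $\kappa_{ij}$. We consider two choices:

- **Full network:** $\kappa_{ij}=\max(c_{ij},0)$.
- **Batch network:** $\kappa_{ij}=(P_t)_{ij}^2$. This requires only $X_t$ and the leverage scores.

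The energy of a mask is

$$C(m)=\ell(m)+\sum_{i<j}\kappa_{ij}(m_i-m_j)^2 .$$

For a binary mask, $C(S)$ is the capacity of the cut that places $S$ with the *mask* terminal.

**Theorem 3.3.** *For every dataset and every $m\in\mathbb R^d$,*

$$E(m)\le C(m)\le\rho\,E(m),$$

*where $\rho=5/4$ for the full network and $\rho=2$ for the batch network.*

The reason for the factor 5/4 is that $P_{ij}$ and $(P_t)_{ij}$ can have opposite signs only through the entry $(U+V)_{ij}$. The total effect of those entries is controlled by $\ell(m)$, which the mask already pays. The bound holds for each mask separately, so it remains valid under constraints such as masking whole groups of weights together.

**Corollary 3.4.** *For the full network:*

1. *$\mathrm{OPT}$ lies between $4/5$ and $1$ times the minimum cut between the terminals.*
2. *The least error of a real-valued mask lies between $4/5$ and $1$ times the effective conductance between the terminals.*
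3. *A mask with zero error, binary or real, exists if and only if no path of positive capacity joins the terminals.*

*Moreover, for every $L\ge1$ there is a dataset with $n=L+2$ on which $\mathrm{OPT}\ge1/16$, while a mask with entries in $[0,1]$ has error $1/(4L)$.*

Distinct features disconnect the network, which recovers the exact unlearning result of Ding et al. Part 3 supplies the converse. A binary mask $S$ is exact only if $V$ is supported on $S$, $U$ is supported off $S$, and the span of $X_t$ splits into a part on $S$ and a part off $S$. The last statement of the corollary shows that dampening can beat every binary mask by a factor of order $n$.

## 4 Denoising Leverage Scores Gives a Near-Optimal Saliency Map

Without the pairwise term, the gain from masking weight $i$ would be

$$a_i=V_{ii}-U_{ii}=h_i-2h_i^r+h_i^t .$$

We denoise this score over the feature network and then threshold it:

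$$s=\arg\min_{z\in\mathbb R^d}\ \frac12\|z-a\|^2+\sum_{i<j}\kappa_{ij}|z_i-z_j|,\qquad S_\gamma=\{i:s_i>\gamma\}.\tag{2}$$

There is no regularization parameter to tune. The map $s$ can be computed by parametric maximum flow (Chambolle & Darbon, 2009). For a single threshold, one minimum cut gives a set with the guarantees in parts 1 and 2 below.

**Theorem 4.1.** *Use either network, with its constant $\rho$. For every dataset:*

1. *$E(S_0)\le\rho\,\mathrm{OPT}$.*
2. *For every $\gamma\ge0$, we have $E(S_\gamma)\le\rho\min\{E(S):|S|\le|S_\gamma|\}$.*
3. *For every budget $k\ge1$ and every $\theta>0$, some $\gamma\ge0$ satisfies*
$$|S_\gamma|\le(1+1/\theta)k,\qquad E(S_\gamma)\le(1+\theta)\rho\min_{|S|\le k}E(S).$$

*For the full network, the constant $5/4$ in part 1 cannot be lowered.*

Part 3 is needed because $s$ may have ties, so that $|S_\gamma|$ skips some sizes.

We next show that pairwise information is indispensable. By *featurewise statistics* we mean the absolute values of all entries of $X$, together with all the scores $h_i^t,h_i^r,h_i$. These determine the diagonal Fisher information of the forgetting data and of the remaining data. They also determine the mean square of each gradient coordinate when the labels are perturbed by i.i.d. centered noise. Without such a perturbation, the loss gradients at $w_o$ are zero.

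**Theorem 4.2.** *Consider deterministic rules of unlimited computational power.*

1. *A saliency map computed from featurewise statistics has no finite approximation ratio, even if its threshold is chosen with hindsight.*
2. *A rule that selects a binary mask from $X_t$ and the featurewise statistics has no approximation ratio below $2$.*

Part 1 applies to forgetting-based scores, retention-based scores and any combination of them, provided they are computed from these statistics. By part 2, the batch network is optimal for the information that it uses.

## 5 Freezing the Unmasked Weights Makes Mask Selection Intractable

### 5.1 Fine-Tuning All Weights

With the whole data matrix available, only computation limits the choice of mask. Some constant loss is still unavoidable.

**Theorem 5.1.** *There is an absolute constant $\delta>0$ such that finding a binary mask with $E(S)\le(1+\delta)\mathrm{OPT}$ is NP-hard, even for orthonormal samples with rational entries.*

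### 5.2 Fine-Tuning Only the Masked Weights

SalUn and Retention-Based Masking update only the selected weights. Combining this restriction with zeroing gives the linear version of the reset-and-fine-tune rule of Torkzadehmahani et al. (2024):

$$w_S^{\rm fr}=\arg\min_w\|w-Mw_o\|\quad\text{s.t.}\quad X_t^\top w=y_t,\quad w_i=(w_o)_i\ \text{ for } i\notin S .\tag{3}$$

Let $E^{\rm fr}(S)=\mathbb E\|w_S^{\rm fr}-w_g\|^2$. Naive fine-tuning corresponds to $S=\varnothing$ and has error $n_f$.

**Theorem 5.2.** *Fix an integer $K\ge1$. For integer data of polynomial magnitude with $n_f=n_u=1$, it is NP-hard to distinguish between the following cases:*

- *some $S$ has $E^{\rm fr}(S)\le d^{-K}$;*
- *every $S$ has $E^{\rm fr}(S)\ge1-d^{-K}$.*

In the second case, no mask improves on naive fine-tuning by more than $d^{-K}$. Hence, unless P = NP, no efficiently computable saliency map has a polynomial-factor guarantee for (3). Freezing makes the available corrections depend on linear dependencies among the selected features, and these dependencies can encode Hamiltonian paths.

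## 6 Conclusion

When all weights are fine-tuned, choosing an unlearning mask in a linear model is a minimum-cut problem up to a factor 5/4. Thresholding a saliency map is therefore a near-optimal way to select a mask, provided the map accounts for the coupling between features. Featurewise scores cannot give such a guarantee. Once the unmasked weights are frozen, no efficient method can, unless P = NP.

## A Discussion

These results describe what masks can achieve. They do not give a faster substitute for retraining, since exact leverage scores cost about as much as retraining a linear model. We report no experiments, and we do not analyze the random-label loss used by SalUn and Retention-Based Masking. The best polynomial-time ratio for (1) lies between $1+\delta$ and $5/4$, and we have not determined it.

If $w_*$ has a positive definite second moment $\Sigma$, and the error is measured in a positive definite metric $H$, then each approximation ratio grows by at most $\operatorname{cond}(\Sigma)\operatorname{cond}(H)$.

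Some averaging over $w_*$ is necessary, because for a fixed $w_*$ it is NP-hard to decide whether an exact binary mask exists. Given a Subset Sum instance with items $b_1,\dots,b_k$ and target $b$, take

$$X_u=(1,1,0,\dots,0)^\top,\qquad X_f=(-b,b,b_1,\dots,b_k)^\top,\qquad w_*=(1,0,1,\dots,1)^\top,$$

and let $X_t$ be a basis of the orthogonal complement of $X_u$ and $X_f$. Then $w_m=w_g$ if and only if $m_1=1$ and $\sum_jb_jm_{j+2}=b$.

## B Proofs

### B.1 Useful Properties

If $A_1,\dots,A_k$ are mutually orthogonal projections, then $\|\sum_jB_jA_j\|^2=\sum_j\|B_jA_j\|^2$ for any matrices $B_j$. The same holds with the projections on the left. We also use a version of the standard commutator identity.

**Lemma B.1.** *If $A,B$ are projections with $AB=A$, then*

$$\sum_{i<j}A_{ij}B_{ij}(m_i-m_j)^2=\|(I-B)MA\|^2 .$$

*Proof.* By symmetry, the left side equals $\sum_im_i^2(AB)_{ii}-\sum_{i,j}m_iA_{ij}m_jB_{ji}$. This is $\operatorname{tr}(MAM)-\operatorname{tr}(MAMB)$, which equals the right side. ∎

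### B.2 Proof of Theorem 3.1 and Corollary 3.2

Since $P=P_t+U+V$ and $QU=U$, equation (1) gives

$$E(m)=\|QMP_t\|^2+\|Q(M-I)U\|^2+\|QMV\|^2 .$$

Using $Q=N+U+V=I-P_t$ and $P_tU=0$, we obtain

$$\begin{aligned}
\|QMP_t\|^2&=\|NMP_t\|^2+\|UMP_t\|^2+\|VMP_t\|^2,\\
\|Q(M-I)U\|^2&=\|(M-I)U\|^2-\|P_tMU\|^2,\\
\|QMV\|^2&=\|MV\|^2-\|P_tMV\|^2 .
\end{aligned}\tag{4}$$

The mixed terms cancel by transposition. Moreover,

$$\ell(m)=\|MV\|^2+\|(M-I)U\|^2 .\tag{5}$$

This proves the first equality. The second is Lemma B.1 with $A=P_t$ and $B=P$.

For the corollary, $c_{ij}=0$ whenever $j\in F$, because the $j$th row of $P_t$ vanishes. Masking $i$ therefore changes the error by $U_{ii}-V_{ii}+\sum_{j\ne i}c_{ij}$. Since $PP_t=P_t$, the last sum is $h_i^t-h_ih_i^t$. Substituting the values of $U_{ii}$ and $V_{ii}$ gives the formula. ∎

### B.3 Proof of Theorem 3.3 and Corollary 3.4

**Full network.** Let $W=U+V$, which is a projection. Completing the square gives

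$$c_{ij}=(P_t)_{ij}\big((P_t)_{ij}+W_{ij}\big)\ge-\tfrac14W_{ij}^2 .$$

Hence $0\le\kappa_{ij}-c_{ij}\le W_{ij}^2/4$. Lemma B.1 with $A=B=W$ yields

$$0\le C(m)-E(m)\le\tfrac14\|(I-W)MW\|^2 .$$

Since $(I-W)U=0$, equation (5) and Theorem 3.1 give

$$\|(I-W)MW\|^2=\|(I-W)MV\|^2+\|(I-W)(M-I)U\|^2\le\ell(m)\le E(m).$$

**Batch network.** Lemma B.1 with $A=B=P_t$ gives $C(m)=\ell(m)+\|QMP_t\|^2$. By the first line of (4),

$$C(m)-E(m)=\|P_t(M-I)U\|^2+\|P_tMV\|^2 .$$

This lies between $0$ and $\ell(m)\le E(m)$, which proves the theorem.

**Corollary 3.4.** The minimum of $C$ over binary masks is the minimum cut. Its minimum over real masks is the effective conductance, by the Dirichlet principle (Doyle & Snell, 1984). Either minimum is zero exactly when the terminals are disconnected. This proves parts 1–3. The description of exact masks given after the corollary follows from $\ell(m)=0$ and $QMP_t=0$, which together say that the batch energy vanishes.

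For the example, take pairs of features indexed by $j=0,\dots,L$. Let $\alpha_j$ and $\beta_j$ be the vectors $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ on pair $j$. For $1\le j\le L$, put

$$t_j=(\alpha_{j-1}+\beta_j)/\sqrt2,\qquad z_j=(\alpha_{j-1}-\beta_j)/\sqrt2 .$$

Take $X_t=[t_1,\dots,t_L]$, $X_u=\beta_0$ and $X_f=\alpha_L$. The vectors $z_j$ form an orthonormal basis of the range of $N$. If $\mu_j$ is the mean of $m$ on pair $j$, then $z_j^\top Mt_j=(\mu_{j-1}-\mu_j)/2$.

A binary mask has $\mu_j\in\{0,\frac12,1\}$. If $\mu_0<1$ or $\mu_L>0$, then $\ell(m)\ge1/2$. Otherwise two consecutive means differ by at least $1/2$, and $\|NMP_t\|^2\ge1/16$.

The real mask equal to $1-j/L$ on pair $j$ has $\ell(m)=0$, and $Mt_j$ lies in the span of $t_j$ and $z_j$. Its error is $L\cdot(2L)^{-2}=1/(4L)$. ∎

### B.4 Proof of Theorem 4.1

We include the known level-set argument for completeness. Write $\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}\kappa_{ij}$, so that

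$$C(S)=n_f-\sum_{i\in S}a_i+\operatorname{cut}(S).$$

The optimality condition for (2) provides numbers $f_{ij}=-f_{ji}$ such that

$$|f_{ij}|\le\kappa_{ij},\qquad f_{ij}=\kappa_{ij}\ \text{ if } s_i>s_j,\qquad a_i=s_i+\sum_jf_{ij}.$$

Summing over $i\in S$ gives $\sum_{i\in S}a_i\le\sum_{i\in S}s_i+\operatorname{cut}(S)$, with equality for $S=S_\gamma$. Therefore

$$C(S)+\gamma|S|\ \ge\ n_f-\sum_{i\in S}(s_i-\gamma)\ \ge\ n_f-\sum_{i\in S_\gamma}(s_i-\gamma)\ =\ C(S_\gamma)+\gamma|S_\gamma| .\tag{6}$$

If $\gamma=0$, or if $\gamma\ge0$ and $|S|\le|S_\gamma|$, this gives $C(S_\gamma)\le C(S)$. Theorem 3.3 then proves parts 1 and 2.

Part 3 uses the Lagrangian argument of Hayrapetyan et al. (2005). Let $S^*$ minimize $E$ subject to $|S|\le k$. If $C(S^*)>0$, take $\gamma=\theta C(S^*)/k$. Then (6) gives

$$C(S_\gamma)+\gamma|S_\gamma|\le(1+\theta)C(S^*),$$

which implies both bounds. If $C(S^*)=0$, take $\gamma>0$ with $\gamma k$ smaller than every positive value of $C$ on binary masks. Then (6) forces $C(S_\gamma)=0$ and $|S_\gamma|\le k$.

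**Tightness.** Fix $\beta$ with $1<2\beta^2<5/4$. Consider the orthogonal samples

$$X_t=(1,1,-\epsilon,0)^\top,\quad X_f=(\epsilon,0,1,0)^\top,\quad X_u=\big(\beta\epsilon,\,-\beta\epsilon(1+\epsilon^2),\,-\beta\epsilon^2,\,1\big)^\top .$$

As $\epsilon\to0$, we have $V_{33}\to1$, $U_{44}\to1$ and $(P_t)_{12}\to1/2$. By Theorem 3.3 for the batch network, every binary mask other than $\{3\}$ and $\{1,2,3\}$ has error bounded away from zero.

We have $c_{i4}=0$ for all $i$. Up to terms of order $\epsilon^4$, we also have $c_{13}=-\epsilon^2/4$ and $c_{23}=\epsilon^2/4$. To the same order, the full network satisfies

$$E(\{3\})=\epsilon^2,\qquad C(\{3\})=\tfrac54\epsilon^2,\qquad E(\{1,2,3\})=C(\{1,2,3\})=2\beta^2\epsilon^2 .$$

Thus $S_0=\{1,2,3\}$ for small $\epsilon$, and $E(S_0)/\mathrm{OPT}\to2\beta^2$. This limit can be taken arbitrarily close to $5/4$. ∎

### B.5 Proof of Theorem 4.2

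**Part 1.** For $\sigma=\pm1$, let the batch consist of $(1,1,1,1,1,1)^\top$ and $(1,1,\sigma,-\sigma,-1,-1)^\top$. Let $X_u=e_1-e_2$ and $X_f=e_5-e_6$. The four samples are orthogonal, so their featurewise statistics do not depend on $\sigma$.

The entry $(P_t)_{ij}$ is $1/3$ when the second sample has the same sign at $i$ and $j$, and is zero otherwise. By Theorem 3.3 for the batch network, the only exact mask is $\{4,5,6\}$ when $\sigma=1$, and $\{3,5,6\}$ when $\sigma=-1$. These sets are not nested, so they cannot both be level sets of the same map. On one of the two datasets, every threshold therefore has positive error, while $\mathrm{OPT}=0$.

**Part 2.** Let $X_t=(1,1,-\epsilon,-\epsilon,-\epsilon,-\epsilon)^\top$, and consider two datasets:

$$\begin{aligned}
\text{(I)}\quad&X_f=(\epsilon,\epsilon,1,1,0,0)^\top,&X_u&=(\epsilon,-\epsilon,0,0,1,-1)^\top;\\
\text{(II)}\quad&X_f=(\epsilon,-\epsilon,1,-1,0,0)^\top,&X_u&=(\epsilon,\epsilon,0,0,1,1)^\top .
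\end{aligned}$$

In each dataset the three samples are orthogonal. The two datasets therefore share their featurewise statistics, as well as $X_t$.

As in Section B.4, the batch network shows that only $S=\{3,4\}$ and $S'=\{1,2,3,4\}$ can have error tending to zero as $\epsilon\to0$. Both masks have $\ell=\epsilon^2/(1+\epsilon^2)$. Since $NX_t=0$, their pairwise terms are, respectively,

$$\frac{\epsilon^2\|N(e_3+e_4)\|^2}{2+4\epsilon^2}\qquad\text{and}\qquad\frac{\epsilon^2\|N(e_5+e_6)\|^2}{2+4\epsilon^2}.$$

In dataset (I), the two squared norms tend to $0$ and $2$. Hence $E(S)\sim\epsilon^2$ and $E(S')\sim2\epsilon^2$. In dataset (II) the roles are reversed. A rule must return the same mask on both datasets, so its ratio on one of them is at least $2-o(1)$. ∎

### B.6 Proof of Theorem 5.1

For some $\eta>0$, it is NP-hard to approximate Max-Cut on cubic graphs within a factor $1-\eta$ (Alimonti & Kann, 2000). Take a cubic graph with $J$ edges.

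**Construction.** Create one block of 64 features for each vertex, and two blocks $e^+,e^-$ for each edge $e$. Index the features of a block by $\mathbb F_2^6$, whose unit vectors we call $g_1,\dots,g_6$. Each block has the orthonormal basis $\chi_b(x)=(-1)^{b\cdot x}/8$, for $b\in\mathbb F_2^6$. We use it as follows.

- The vectors $\chi_{g_4},\chi_{g_5},\chi_{g_6}$ go into $X_t$.
- The vectors $\chi_{g_1},\chi_{g_2},\chi_{g_3}$ are called *ports*. A vertex block assigns one port to each incident edge.
- The blocks $e^\pm$ assign their first ports to $e$. The second port of $e^+$ goes into $X_u$, and the second port of $e^-$ goes into $X_f$.

For an edge $e=\{i,j\}$, let $p_1,p_2,p_3,p_4$ be its ports in the blocks $i,j,e^+,e^-$. Define

$$\begin{aligned}
t_e&=\tfrac12(p_1+p_2+p_3+p_4),&z_e&=\tfrac12(p_1+p_2-p_3-p_4),\\
u_e&=\tfrac12(p_1-p_2+p_3-p_4),&v_e&=\tfrac12(p_1-p_2-p_3+p_4).
\end{aligned}$$

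Put $t_e$ into $X_t$, $u_e$ into $X_u$, and $v_e$ into $X_f$. The samples are orthonormal. The vectors $z_e$ and all unused basis vectors form an orthonormal basis of the range of $N$.

**A lower bound on the error.** Let $m$ be binary, with mean $\mu_B$ on block $B$. Every basis vector $\chi$ of that block satisfies $\chi^\top M\chi=\mu_B$. Consequently,

$$\ell(m)=J+\sum_e(1-\mu_{e^+}+\mu_{e^-}),\qquad z_e^\top Mt_e=\tfrac14(\mu_i+\mu_j-\mu_{e^+}-\mu_{e^-}).$$

Within a block, $\chi_b^\top M\chi_{b'}=\widehat m(b+b')$, where $\widehat m(b)=\frac1{64}\sum_xm(x)(-1)^{b\cdot x}$. Parseval's identity gives $\sum_{b\ne0}\widehat m(b)^2=\mu_B(1-\mu_B)$.

For $b\ne0$, the vector $b+g_k$ is a unit vector only if $b$ has exactly two nonzero coordinates, one of them being $k$. Thus for at least one $k\in\{4,5,6\}$, the vector $\chi_{b+g_k}$ is unused and lies in the range of $N$. It follows that block $B$ contributes at least $\mu_B(1-\mu_B)$ to $\|NMP_t\|^2$. By Theorem 3.1,

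$$E(m)\ge\Phi(\mu):=J+\sum_{e=\{i,j\}}\Big[1-\mu_{e^+}+\mu_{e^-}+\tfrac1{16}(\mu_i+\mu_j-\mu_{e^+}-\mu_{e^-})^2\Big]+\sum_B\mu_B(1-\mu_B).$$

Equality holds when $m$ is constant on every block. In that case $M$ acts as a scalar on each block, and the only nonzero entries of $NMP_t$ in our bases are the $z_e^\top Mt_e$.

**Rounding.** The coefficient of each $\mu_B^2$ in $\Phi$ is at most $3/16-1<0$. We can therefore round the means to $\{0,1\}$ one at a time without increasing $\Phi$.

Next set $(\mu_{e^+},\mu_{e^-})=(1,0)$ for every edge. If this changes the pair, the bracket for $e$ falls from at least $1$ to at most $1/16$. The vertex means now define a cut, and

$$\Phi=J+\tfrac1{16}\,\#\{\text{uncut edges}\}.$$

Conversely, every cut gives a mask with exactly this error. Hence $\mathrm{OPT}=J+(J-\mathrm{MaxCut})/16\le17J/16$.

A mask with ratio $1+\delta$ thus yields, in polynomial time, a cut of size at least $\mathrm{MaxCut}-17\delta J$. Since $\mathrm{MaxCut}\ge J/2$, this is at least $(1-34\delta)\mathrm{MaxCut}$. Take $\delta=\eta/34$. ∎

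### B.7 Proof of Theorem 5.2

**The frozen error.** Let $Z_S$ project onto

$$\mathcal Z_S=\{z:\operatorname{supp}z\subseteq S,\ X_t^\top z=0\}.$$

The feasible set of (3) is $w_o+\mathcal Z_S$. Since $Z_SM=0$, we get $w_S^{\rm fr}=w_o-Z_Sw_o$. Since also $Z_SP_t=0$,

$$E^{\rm fr}(S)=\|V-Z_S(U+V)\|^2=n_f-\operatorname{tr}(Z_SV)+\operatorname{tr}(Z_SU).\tag{7}$$

**Construction.** It is NP-complete to decide whether a digraph on $q\ge2$ vertices has a directed Hamiltonian path from a given vertex $a$ to another given vertex $b$ (Garey & Johnson, 1979). Add a loop at $a$ and an arc from every other vertex to $a$. This does not change the answer.

There is one feature for each arc, and two further features called $+$ and $-$. For an arc $x\to x'$, let $\partial(x\to x')=\mathbf 1_{x'}-\mathbf 1_x$, with the coordinate of $a$ deleted. Extend $\partial$ linearly to real functions $f$ on the arcs, and put

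$$\Lambda f=\Big(\partial f,\ \sum_ef_e\Big)\in\mathbb R^{q-1}\times\mathbb R .$$

This is the usual representation of the lift matroid of a gain graph (Zaslavsky, 1991). Set

$$\psi=(\mathbf 1_b,\,q-1),\qquad\psi'=(0,1),\qquad\epsilon=1/(5d^{K+1}).$$

The matrix $X_t^\top$ equals $\Lambda$ on the arcs, and its columns at the features $\pm$ are $-\epsilon(\psi\pm\psi')$. Let $X_f=e_++e_-$ and $X_u=e_+-e_-$, and let $v$ and $u$ be their normalizations.

The added arcs make $\Lambda$ surjective, so the samples are linearly independent. Multiplying $X_t$ by $1/\epsilon$ gives integers of polynomial magnitude and changes no projection.

Every vector can be written as $z=\xi v+\zeta u+\sqrt2\,\epsilon f$, with $f$ supported on the arcs. Then

$$X_t^\top z=0\iff\Lambda f=\xi\psi+\zeta\psi' .\tag{8}$$

**Replacing $U$ and $V$.** The indicator of the loop solves $\Lambda f=\psi'$. By (8), $\|P_tu\|\le\sqrt2\,\epsilon\le\epsilon q$.

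The function equal to $q$ on the loop and $-1$ on the added arc $b\to a$ solves $\Lambda f=\psi$. The corresponding vector $v+\sqrt2\,\epsilon f$ is orthogonal to both $X_t$ and $X_u$. Hence $\|P_rv\|\le\epsilon\sqrt{2(q^2+1)}\le2\epsilon q$.

The projections $U$ and $V$ are onto the lines spanned by $Qu$ and $(I-P_r)v$. Therefore the nonzero eigenvalues of $U-uu^\top$ are $\pm\|P_tu\|$, and those of $V-vv^\top$ are $\pm\|P_rv\|$. By (7), for every $S$,

$$|E^{\rm fr}(S)-G(S)|\le3\epsilon q,\qquad\text{where } G(S)=1-\|Z_Sv\|^2+\|Z_Su\|^2 .\tag{9}$$

**If a Hamiltonian path exists.** Let $\pi$ be its indicator, and let $S$ consist of its arcs and the features $\pm$. For $f$ supported on the path, the first component of (8) forces $f=\xi\pi$. The second component then forces $\zeta=0$. Thus $\mathcal Z_S$ is spanned by $v+\sqrt2\,\epsilon\pi$, and $G(S)\le2\epsilon^2q$.

**If no Hamiltonian path exists.** We claim that $G(S)\ge1-2\epsilon^2q$ for every $S$. Summing over an orthonormal basis of $\mathcal Z_S$ shows that $G(S)\ge1$ whenever

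$$|\zeta|\ge|\xi|\quad\text{for all }z\in\mathcal Z_S .\tag{10}$$

If $S$ omits $+$ or $-$, then $|\zeta|=|\xi|$ throughout $\mathcal Z_S$, so (10) holds. Assume that $S$ contains both. View its arcs as an undirected multigraph. Give each path or cycle a signed indicator, equal to $+1$ on arcs traversed forward and $-1$ on arcs traversed backward. There are two cases.

*Some cycle in $S$ has nonzero signed sum.* This sum is an integer. Dividing the signed indicator by it gives $f$ with $\Lambda f=\psi'$ and $\|f\|^2\le q$. Then $u+\sqrt2\,\epsilon f\in\mathcal Z_S$, so

$$G(S)\ge\|Z_Su\|^2\ge1-2\epsilon^2q .$$

*Every cycle in $S$ has signed sum zero.* Signed cycles span the kernel of $\partial$, so every $f$ supported on $S$ with $\partial f=0$ has sum zero. Take $z\in\mathcal Z_S$ with $\xi\ne0$. By (8), its arc part $f$ is a flow of nonzero value from $a$ to $b$. Hence $S$ contains a simple undirected path from $a$ to $b$.

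Let $\pi$ be the signed indicator of this path, and let $k$ be its sum. We have $k\le q-2$, since $k=q-1$ would make it a directed Hamiltonian path. As $\partial(f-\xi\pi)=0$, the sum of $f$ is $\xi k$. The second component of (8) now gives $\zeta=(k-q+1)\xi$. Thus (10) holds, and the claim is proved.

Finally, $q\le d$ gives $2\epsilon^2q+3\epsilon q\le5\epsilon q\le d^{-K}$. Together with (9), this yields the two cases of the theorem. ∎
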